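# On the Sampling Cost of Layerwise Invariance in Hierarchical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouvrie, Rosasco and Poggio make a hierarchical model invariant to a group of orthogonal transformations by closing the translations of every layer under the group. We ask how efficiently this can be done. Let the group be finite and irreducible on $\mathbb{R}^d$, and suppose its traces generate a field of degree $k\ge2$. Let layer $i$ pool over a finite invariant set of radius $\rho_i\ge1$, measured in units of the smallest patch. We prove that the number of first-layer units per unit of covered volume is at least

$$c\Big(1+\sum_i\rho_i^{-1/(k-1)}\Big)^{d(k-1)},$$

where $c>0$ depends only on the group. If the group is defined over its trace field, as the planar and icosahedral groups are, a hierarchy on a quasicrystal attains this bound up to constant factors in the density and the radii. In particular, layerwise five-fold or eight-fold invariance has bounded cost at unbounded depth exactly when $\sum_i1/\rho_i$ converges. The same sum bounds from below how far the translation sets must be from invariant when the units keep a minimum spacing.

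## 1 Introduction

Hierarchical models of object recognition alternate filtering with pooling over local translations. They are economical because neighboring receptive fields share intermediate results. The number of paths from the top unit to the input grows exponentially with depth, but on a pixel grid these paths end at a bounded number of positions per unit area.

Building on the neural response of Smale et al. [16], Bouvrie, Rosasco and Poggio [2] showed how to make such a model invariant to a group $R$ of orthogonal transformations. The initial kernel should be invariant, and the translations at each layer should form a union of $R$-orbits. Their Example 2 applies this to rotation by $2\pi/n$ for arbitrary $n$, and they suggest that minimal translation sets lead to efficient implementations. Closing a single layer under $R$ enlarges it by a factor of at most $|R|$. However, sharing depends on the *sums* of translations from different layers, and for most $n$ these sums lie on no grid.

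In this paper we determine how much sharing survives for finite irreducible groups with irrational traces. We give a lower bound for every choice of finite invariant translation sets whose radii are at least that of the first patch. We also give a matching construction when the group is defined over its trace field. For rotation by $2\pi/n$ with $n\notin\{1,2,3,4,6\}$, a hierarchy with $L$ layers of bounded radius needs on the order of $L^{\varphi(n)-2}$ units per unit area, where $\varphi$ is Euler's function. If the radii grow fast enough, a bounded number suffices at every depth.

Several earlier lines of work are relevant. Exactly equivariant networks on the square and hexagonal grids appear in [4, 9]. For other angles the crystallographic restriction rules out an invariant lattice, and implementations on grids discretize or learn the rotated filters [6, 18]. Aperiodic point sets with such symmetries are supplied by Meyer's cut-and-project method [12, 13, 1], and they have been used to sample images [8]. The sets in our construction, and their periodic approximants, are of this standard kind.

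Our main contribution is the converse: no other choice of translations does better. The closest tools are sumset inequalities in lattices of high rank [14, 7, 11]; see also [10] for the link between sumsets and quasicrystals. Growth of order $L^{\varphi(n)}$ in the number of positions is a rank phenomenon of that known type. Rank takes no account of the lengths of the translations, however, and counting by rank one scale at a time misses the threshold for bounded cost. We prove an inequality of Brunn–Minkowski type for *density*, in which layers at different scales contribute additively. It also tolerates perturbations of the translation sets.

Section 2 defines the cost of a hierarchy. Section 3 states the general bounds, and Section 4 applies them to images and volumes. Complete proofs are in the supplementary material after the references.

## 2 The Cost of a Hierarchical Feature Map

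We write $B_t$ for the closed ball of radius $t$ about the origin of $\mathbb{R}^d$, and $Y+Z=\{y+z: y\in Y,\ z\in Z\}$. A set is *$s$-separated* if its distinct points are at distance at least $s$. Throughout, $d\ge2$ and $R\subset O_d$ is a finite group acting irreducibly on $\mathbb{R}^d$. All constants are positive and depend only on $R$. Those written $c$ and $C$ may change from line to line.

### 2.1 Sample Sets and Compatibility

Consider concentric balls $B_1=v_1\subset\cdots\subset v_{L+1}$ and finite nonempty sets of translations $H_1,\dots,H_L$ with $v_i+H_i\subseteq v_{i+1}$. The *radius* of $H_i$ is $\rho_i=\max_{h\in H_i}|h|$. A first-layer unit at $x$ computes a response $N_1(x)$ from the image on $x+v_1$. The response $N_{i+1}(x)$ is computed from the responses $N_i(x+h)$, $h\in H_i$, and the output is $N_{L+1}(0)$. The neural response has this form for any templates and any pooling function. So do convolutional networks with finitely many filter taps per layer.

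**Definition 1** (Density). *The sample set and the density of the hierarchy are*

$$X=H_1+\cdots+H_L,\qquad \operatorname{dens}(X)=\frac{|X|}{\operatorname{vol}(X+B_1)}.$$

Thus $X$ is the set of positions at which the first layer is evaluated. A position reached along several paths counts once. The denominator is the volume that the model sees. If all the $H_i$ lie in one fixed lattice, the density is bounded independently of depth.

Assumption 1 of [2] asks for a surjection $\pi:H_i\to H_i$ with $r(x+h)=rx+\pi(h)$. For linear $r$ this means $rH_i=H_i$. It will be useful to measure how badly this condition fails.

**Definition 2** (Defect). *The defect of a finite set $H$ is $\varepsilon(H)=\max_{r\in R,\,h\in H}\operatorname{dist}(rh,H)$. We call $H$ compatible if $\varepsilon(H)=0$.*

With compatible sets, an invariant initial kernel, and maximum or average pooling, the neural response is exactly $R$-invariant [2, Theorem 1]. Finitely supported steerable kernels [18] also have compatible supports, since their values at $x$ and $rx$ differ by invertible linear maps.

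### 2.2 Necessity of Compatible Sets

Compatibility cannot be avoided if invariance is to hold regardless of the nonlinearities. Related converses for identifiable networks appear in [15].

**Proposition 1.** *Let $N_1=f*z$, where $f$ is the image and $z\ne0$ is a continuous radial filter supported in $B_1$. Let*

$$N_{i+1}(x)=s_i\Big(\frac1{|H_i|}\sum_{h\in H_i}N_i(x+h)\Big).$$

*Suppose the output is $R$-invariant for every choice of the $s_i$ from $\{t\mapsto t,\ t\mapsto t^2\}$. Then each $H_i$ is a translate of a compatible set.*

Translating the $H_i$ only translates $X$, so it leaves the density unchanged.

## 3 An Arithmetic Framework for the Cost of Invariance

### 3.1 The Optimal Density

Let $F$ be the field generated over $\mathbb{Q}$ by the traces of the elements of $R$, and let $k=[F:\mathbb{Q}]$. A group that preserves a lattice has $k=1$. *From now on we assume $k\ge2$*, and put

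$$\alpha=\frac1{k-1},\qquad D=dk,\qquad q=D-d=\frac d\alpha,\qquad W=\sum_{i=1}^L\rho_i^{-\alpha}.$$

We call $\rho_i^{-\alpha}$ the *weight* of layer $i$. The group is *defined over $F$* if, in some basis of $\mathbb{R}^d$, all its matrices have entries in $F$. Only the constructions need this property.

**Theorem 1.**

*(a) For any compatible sets $H_1,\dots,H_L$ with radii $\rho_i\ge1$,*

$$\operatorname{dens}(X)\ge c\,(1+W)^q.$$

*(b) Suppose $R$ is defined over $F$. For every $\rho\ge2$ there is a compatible set $H(\rho)$, with at most $C$ points and radius in $[\rho/2,\rho]$, such that the following holds. For any numbers $\rho_1,\dots,\rho_L\ge2$, the set $X=\sum_iH(\rho_i)$ is $cW^{-(k-1)}$-separated and*

$$\operatorname{dens}(X)\le C\,(1+W)^q.$$

*If in addition $\rho_i\le2+\sum_{j<i}\rho_j$ for all $i$, then $X+B_1$ contains the centered ball of radius $1+\frac12\sum_i\rho_i$.*

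The last assertion says that the optimal hierarchy leaves no gaps in the inner half of its receptive field. Part (a) shows that allowing gaps would not help. It places no arithmetic restriction on the coordinates of the translations, and none on how the layers are related.

**Corollary 1.** *Let $R$ be defined over $F$, and let $\rho_1,\rho_2,\ldots\ge2$. There are compatible sets with radii in $[\rho_i/2,\rho_i]$ whose density stays bounded as $L\to\infty$ if and only if $\sum_i\rho_i^{-1/(k-1)}<\infty$.*

### 3.2 Growth of Density from Layer to Layer

The difficulty in Theorem 1(a) is that we cannot afford to lose a constant factor at each scale. We therefore look for a quantity that each layer increases in proportion to its weight. For a finite nonempty set $Y$, let

$$\nu(Y)=\frac{\operatorname{vol}(Y+B_1)}{\operatorname{vol}(B_1)},\qquad T_\rho(Y)=\operatorname{diam}Y+K\rho\,\nu(Y)^{1/D},$$

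where $K\ge1$ is a constant fixed in the proof. Define

$$\Phi_\rho(Z)=\max_{\emptyset\ne Y\subseteq Z}\left(\frac{\nu(Y)}{T_\rho(Y)^d}\right)^{1/q}.\tag{1}$$

This measures the densest cluster in $Z$. The second term of $T_\rho$ discounts clusters so narrow that a translation of length $\rho$ would dilute them. Note that $\Phi_\rho(Z)$ increases as $\rho$ decreases.

**Lemma 1.** *There are constants $\phi_0,c_1$ with the following property. Let $H$ have radius $\rho\ge1$ and defect at most $\rho^{-\alpha}$, and let $Z$ be finite and nonempty with $\Phi_\rho(Z)\le\phi_0$. Then*

$$\Phi_\rho(Z+H)\ge\Phi_\rho(Z)+c_1\rho^{-\alpha}.$$

Iterating this shows that long translations of sufficient total weight combine into a translation of a prescribed short length.

**Proposition 2.** *There are constants $A,\Lambda,c_2$ such that the following holds for every $t>0$. Suppose finitely many sets $H_i$ satisfy*

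$$\rho_i\ge t,\qquad \varepsilon(H_i)\le c_2\,t\,(t/\rho_i)^\alpha,\qquad \sum_i\rho_i^{-\alpha}\ge At^{-\alpha}.$$

*Then $\sum_iH_i$ contains two points whose distance lies in $[t/\Lambda,\,t]$.*

We prove Theorem 1(a) by applying this at successive dyadic scales to disjoint groups of layers.

### 3.3 Approximately Compatible Sets

An implementation may instead fix a minimum spacing between its units and accept some defect. Each $r\in R$ then carries every sample position to within $\sum_i\varepsilon(H_i)$ of a sample position. The weight $W$ governs this total defect as well.

**Theorem 2.**

*(a) If $H_1,\dots,H_L$ have radii $\rho_i\ge1$ and $X$ is 1-separated, then*

$$\sum_i\varepsilon(H_i)\ge cW-C.$$

*(b) Suppose $R$ is defined over $F$, and let numbers $\rho_1,\dots,\rho_L\ge C$ be given. There are sets $H_i$ with radii in $[\rho_i/4,2\rho_i]$, contained in one fixed 1-separated lattice, such that $\sum_i\varepsilon(H_i)\le CW$. If $W\le c$, the sets of Theorem 1(b) have zero defect and a 1-separated sum.*

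For such groups, aperiodic sampling removes the defect entirely when $W$ is small. When $W$ is large, no 1-separated sampling improves on a well-chosen lattice by more than a constant factor.

### 3.4 Periodic Sampling

Any $R$-invariant function of finitely many point samples depends on a compatible set $S$ of positions, whatever architecture computes it. Evaluating its translates over a lattice $\Gamma$ requires the samples $S+\Gamma$. The number of samples per lattice cell is the number of cosets of $\Gamma$ that meet $S$.

**Proposition 3.** *A finite nonempty compatible set $S$ meets at least $|S|^{1-1/k}$ cosets of any lattice. If $R$ is defined over $F$, this is attained up to a constant factor for a suitable lattice and arbitrarily large $S$. In that case there is also an $R$-invariant set $Z$ such that $Z+B_C=\mathbb{R}^d$ and $Z+Z$ is $c$-separated.*

The cost per output of a periodic feature map must therefore grow with $|S|$. It stays bounded if the outputs are placed on $Z$ and $S\subset Z$. The first assertion is an inequality of discrete Brascamp–Lieb type [3], for which we give a short direct proof.

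## 4 Analysis of Specific Groups

### 4.1 Rotations of the Plane

Let $R$ be the cyclic group $C_n$ or the dihedral group $D_n$, with $n\notin\{1,2,3,4,6\}$. Then $F=\mathbb{Q}(\cos(2\pi/n))$ and $k=\varphi(n)/2$. The basis $1,e^{2\pi\mathrm{i}/n}$ of $\mathbb{C}=\mathbb{R}^2$ shows that $R$ is defined over $F$. The optimal density therefore has order

$$\Big(1+\sum_i\rho_i^{-2/(\varphi(n)-2)}\Big)^{\varphi(n)-2}.$$

**Example 1.** Let $n\in\{5,8,10,12\}$, and let $\rho_i$ have order $i^\beta$. The optimal density has order $L^{2-2\beta}$ if $0\le\beta<1$, order $(\log L)^2$ if $\beta=1$, and order $1$ if $\beta>1$.

**Example 2.** For $n=8$, put $\zeta=e^{\pi\mathrm{i}/4}$ and $H_i=(1+\sqrt2)^i\{0,1,\zeta,\dots,\zeta^7\}$. Let $x\mapsto x'$ be the field automorphism sending $\zeta$ to $\zeta^3$. Every nonzero $x\in\mathbb{Z}[\zeta]$ satisfies $|x||x'|\ge1$. Every $x\in X$ satisfies $|x'|\le\sum_{i\ge1}(\sqrt2-1)^i=1/\sqrt2$. Hence $X$ is $1/\sqrt2$-separated at every depth.

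One might hope to approach full rotation invariance by increasing $n$. For a deep hierarchy whose patches grow by a bounded ratio, the price is exponential in $D=\varphi(n)$.

**Proposition 4.** *Suppose the $H_i$ are compatible with positive radii, and $v_{i+1}\subseteq B_{\lambda^i}$ for all $i$. Then*

$$\operatorname{dens}(X)\ge\frac{2^j}{\operatorname{vol}(B_3)},\qquad j=\min\Big\{L,\ \big\lfloor D/\lceil2\lambda^d\rceil\big\rfloor\Big\}.$$

### 4.2 Icosahedral Symmetry of Volumes

The rotation group of the icosahedron is irreducible on $\mathbb{R}^3$. In the standard coordinates its matrices have entries in its trace field $\mathbb{Q}(\sqrt5)$. The optimal density thus has order $(1+\sum_i1/\rho_i)^3$. With bounded pooling radii this is $L^3$ units per unit volume, and a 1-separated implementation has total defect at least $cL-C$.

## 5 Conclusion

For non-crystallographic finite groups of the plane, and for the icosahedral group, the least sampling density of the orbit construction of [2] is determined by a single sum over the pooling radii. Cut-and-project sets attain it, and no other finite translation sets improve it by more than a constant factor.

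The scope of these bounds is as follows. Density counts positions when each unit is evaluated from all its inputs. Running $|R|$ separately rotated lattice networks and pooling only their outputs falls outside this model, although Proposition 3 applies when such a function of point samples is translated over a lattice. Theorem 2 bounds the failure of compatibility, and is not a lower bound on the output error of a particular network. Finally, Proposition 4 shows that the constants must depend on the group, but we have not determined the optimal dependence.

## Supplementary Material: Proofs

For a set $I$ of layers write $X_I=\sum_{i\in I}H_i$, with $X_\emptyset=\{0\}$. If $I\subseteq I'$, then $X_{I'}$ contains a translate of $X_I$.

### A.1 Preliminaries

**Lemma 2.**

*(i) The field $F$ is totally real. It has a $\mathbb{Q}$-basis of algebraic integers $\theta_1,\dots,\theta_k$ such that each scalar matrix $\theta_l\,\mathrm{Id}$ is an integer combination of elements of $R$.*

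*(ii) Every nonzero $R$-invariant $\mathbb{Q}$-subspace of $\mathbb{R}^d$ has dimension at least $D$.*

*(iii) There is $c_0\le1$ such that, for every $a\in\mathbb{R}^d$, we have $\operatorname{conv}(Ra)\supseteq B_{c_0|a|}$, and there are $r_1,\dots,r_d\in R$ with*

$$\Big|\sum_jt_j(r_ja-a)\Big|\ge c_0|a|\max_j|t_j|\qquad\text{for all }t\in\mathbb{R}^d.$$

*Proof.* (i) Each trace is a sum of numbers $\pm1$ and $2\cos(2\pi j/|R|)$, so $F$ is totally real. The matrix $\sum_{s\in R}s(r+r^{-1})s^{-1}$ is symmetric and commutes with $R$. By irreducibility it is a scalar, namely $2|R|\operatorname{tr}(r)/d$. The rational span of $R$ is a ring, so it contains $F\cdot\mathrm{Id}$. Now clear denominators in any basis of $F$.

(ii) By (i), such a subspace is an $F$-vector space. It spans $\mathbb{R}^d$ over $\mathbb{R}$, so its dimension over $F$ is at least $d$.

(iii) The orbit of a unit vector $a$ has centroid $0$ and spans $\mathbb{R}^d$. Hence $\max_r\langle ra,\xi\rangle>0$ for every unit vector $\xi$, and the vectors $ra-a$ span $\mathbb{R}^d$. Both uniform bounds follow by compactness of the sphere. ∎

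**Lemma 3.** *There is $C_1\ge1$ with the following property. If $H$ has radius $\rho$ and defect $\varepsilon$, there are vectors $b_1,\dots,b_D$, each a sum of at most $C_1$ elements of $H-H$, such that*

$$\Big|\sum_jn_jb_j\Big|\ge c\rho\,m^{-1/\alpha}-Cm\varepsilon\tag{2}$$

*for every nonzero $n\in\mathbb{Z}^D$ with $\max_j|n_j|\le m$.*

*Proof.* Take $a\in H$ with $|a|=\rho$, and take $r_j$ from Lemma 2(iii). Write $\theta_l\,\mathrm{Id}=\sum_rz_{lr}r$ with integers $z_{lr}$. Then

$$\theta_l(r_ja-a)=\sum_rz_{lr}(rr_ja-ra).$$

Replace each orbit point on the right by a nearest point of $H$. This gives $D$ vectors of the required form, each within $C\varepsilon$ of the corresponding $\theta_l(r_ja-a)$.

A nonzero integer combination of the unperturbed vectors, with coefficients bounded by $m$, equals $\sum_j\beta_j(r_ja-a)$. Here the $\beta_j$ are algebraic integers of $F$, not all zero, whose conjugates are bounded by $Cm$. A nonzero algebraic integer has norm at least $1$ in absolute value, so $\max_j|\beta_j|\ge(Cm)^{-(k-1)}$. Lemma 2(iii) now gives (2). ∎

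We use two standard geometric facts. The Shapley–Folkman lemma [17] states that every point of $\operatorname{conv}(\sum_jZ_j)\subset\mathbb{R}^d$ is a sum of points $z_j\in\operatorname{conv}Z_j$, all but at most $d$ of which lie in $Z_j$. Hence

$$\operatorname{conv}\Big(\sum_jZ_j\Big)\subseteq\sum_jZ_j+B_{d\delta}\qquad\text{if every }\operatorname{diam}Z_j\le\delta.\tag{3}$$

Also, for finite $Z$ and $\lambda\ge1$,

$$\operatorname{vol}(Z+B_{\lambda t})\le\lambda^d\operatorname{vol}(Z+B_t).\tag{4}$$

This inequality holds within each Voronoi cell of $Z$, because the cell is convex and contains its site.

### A.2 Growth of Density

**Proof of Lemma 1.** Put $E=C_1D$, $K=128DE$ and $C_2=2^{1/q}(2K)^\alpha$. Let $Y\subseteq Z$ attain the maximum in (1), and abbreviate $\Phi=\Phi_\rho(Z)$ and $T=T_\rho(Y)$. Set

$$\mu=C_2\Phi\rho^\alpha,\qquad\text{so that}\qquad\mu^q=2\Phi^q(2K\rho)^d.$$

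Testing (1) on a single point gives $\Phi^q\ge(K\rho)^{-d}$. Hence $\mu\ge1$, and $m=\lceil\mu\rceil$ satisfies $m\le2\mu$.

*Step 1: a separated box.* With the vectors of Lemma 3, let

$$P=\Big\{\sum_jn_jb_j:\ n_j\in\{0,\dots,m-1\}\Big\}.$$

Since $m\le2C_2\phi_0\rho^\alpha$ and $\varepsilon(H)\le\rho^{-\alpha}$, the right side of (2) is at least $c(2C_2\phi_0)^{-1/\alpha}-2CC_2\phi_0$. Fix $\phi_0$ so small that this is at least $4$. Then $P$ is 4-separated and has $m^D$ points. Every element of $P-P$ is a sum of at most $Em$ elements of $H-H$, so $\operatorname{diam}P\le2E\rho m$.

*Step 2: the cluster fills at most half of any translate of the box.* Let $\Omega=Y+B_1$ and fix $y\in\mathbb{R}^d$. Suppose $n\ge1$ points of $y+P$ lie in $\Omega$. For each of them choose a point of $Y$ within distance $1$. The chosen points form a 2-separated set $Y'$ with

$$\nu(Y')=n\le m^D,\qquad\operatorname{diam}Y'\le2E\rho m+2\le K\rho m.$$

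Thus $T_\rho(Y')\le2K\rho m$, and (1) gives

$$n\le\Phi^q(2K\rho m)^d=\tfrac12\mu^qm^d\le\tfrac12m^D.$$

*Step 3: the cluster expands.* We use the averaging argument of Coulhon and Saloff-Coste [5]. Integrating Step 2 over $y\in\Omega$ gives

$$\sum_{p\in P}\operatorname{vol}\big(\Omega\cap(\Omega-p)\big)\le\tfrac12|P|\operatorname{vol}\Omega.$$

So some $p\in P$ has $\operatorname{vol}((\Omega+p)\setminus\Omega)\ge\frac12\operatorname{vol}\Omega$. The left side is subadditive in $p$, and $p$ is a sum of at most $Em$ elements of $H-H$. Hence there are $h,h'\in H$ with

$$\operatorname{vol}\big((\Omega+h'-h)\setminus\Omega\big)\ge\frac{\operatorname{vol}\Omega}{2Em}.$$

The set $Y^+=Y+\{h,h'\}\subseteq Z+H$ therefore satisfies

$$\nu(Y^+)=g\,\nu(Y)\ \text{ with }\ g\ge1+\frac1{4E\mu},\qquad T_\rho(Y^+)\le g^{1/D}(T+2\rho).$$

Substituting in (1) and using $1-d/D=q/D$, we get

$$\Phi_\rho(Z+H)\ge\Phi\,g^{1/D}(1+2\rho/T)^{-\alpha}.\tag{5}$$

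*Step 4: the gain in volume outweighs the gain in diameter.* The definition of $T$ gives $\nu(Y)\le(T/(K\rho))^D$. Since $\Phi^q=\nu(Y)/T^d$, it follows that $\mu^q\le2^{d+1}(T/(K\rho))^q$. As $q\ge d$, we obtain $\mu\le4T/(K\rho)$, that is, $2\rho/T\le8/(K\mu)$. Take logarithms in (5) and use $\alpha\le1$:

$$\log\frac{\Phi_\rho(Z+H)}{\Phi}\ge\frac1{8DE\mu}-\frac8{K\mu}=\frac1{16DE\mu}.$$

Hence

$$\Phi_\rho(Z+H)-\Phi\ge\frac{\Phi}{16DE\mu}=\frac{\rho^{-\alpha}}{16DEC_2}.\qquad∎$$

**Proof of Proposition 2.** Choose $\Lambda\ge2$ with $(4/\Lambda)^\alpha\le\phi_0$. Put $c_2=\Lambda^{-1-\alpha}$, and take $A>\phi_0\Lambda^\alpha/c_1$. The statement is invariant under scaling, so we may assume $t=\Lambda$. Then $\rho_i\ge\Lambda$ and $\varepsilon(H_i)\le\rho_i^{-\alpha}$. Order the sets by decreasing radius, and let $Z_j$ be the sum of the first $j$, with $Z_0=\{0\}$.

Suppose the full sum has no distance in $[1,\Lambda]$. The same is then true of every nonempty $Y\subseteq Z_j$. On $Y$, being at distance less than $1$ is an equivalence relation, and distinct classes are more than $\Lambda$ apart. By volume comparison there are at most $(1+2\operatorname{diam}Y/\Lambda)^d$ classes. Each contributes at most $2^d$ to $\nu(Y)$. Thus, for $\rho\ge\Lambda$,

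$$\nu(Y)\le(2+4\operatorname{diam}Y/\Lambda)^d\le(4T_\rho(Y)/\Lambda)^d.$$

Consequently $\Phi_\rho(Z_j)\le(4/\Lambda)^\alpha\le\phi_0$ for all $j$ and all $\rho\ge\Lambda$, so Lemma 1 applies at every step. Passing to the next radius does not decrease $\Phi$. Adding the increments gives

$$\phi_0\ge c_1\sum_i\rho_i^{-\alpha}\ge c_1A\Lambda^{-\alpha},$$

which contradicts the choice of $A$. ∎

### A.3 The Lower Bounds

**Lemma 4.** *There is a constant $A'$ such that the following holds for all $t>0$. If the layers in $I$ are compatible, have radii at least $t$, and have total weight at least $A't^{-\alpha}$, then $X_I+B_{2dt}$ contains a ball of radius $4dt$.*

*Proof.* Put $p=\lceil8d(\Lambda/c_0)^d\rceil$ and $A'=pd(A+1)$. Each layer has weight at most $t^{-\alpha}$. We can therefore select $pd$ disjoint groups of layers, each of weight between $At^{-\alpha}$ and $(A+1)t^{-\alpha}$.

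By Proposition 2, the sum over each group contains a pair of points whose difference $b$ satisfies $t/\Lambda\le|b|\le t$. That sum is $R$-invariant, so we may replace $b$ by any $rb$. By Lemma 2(iii), we can make its distance from any prescribed proper subspace at least $c_0t/\Lambda$.

Successive choices in $d$ groups thus give a parallelepiped with edges of length at most $t$ and volume at least $(c_0t/\Lambda)^d$. All its heights are at least $(c_0/\Lambda)^dt$, so it contains a ball of half that radius. The sum of $p$ such parallelepipeds contains a ball of radius $4dt$. Apply (3) to the $pd$ selected pairs. ∎

**Proof of Theorem 1(a).** Clearly $\operatorname{dens}(X)\ge1/\operatorname{vol}(B_1)$, so it suffices to show $\operatorname{dens}(X)\ge cW^q$. Put $\gamma=1-2^{-\alpha}$, and define $G$ by

$$G\gamma=1+2(A'+1)/\gamma.$$

Let $t_0=(G/W)^{1/\alpha}$ and $t_j=2^jt_0$. Write $\tau(t)$ for the total weight of the layers with radius at least $t$. Let $J\ge0$ be least with $\tau(t_J)<Gt_J^{-\alpha}$, and set

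$$I=\{i:\rho_i<t_J\},\qquad s=\sum_{i\in I}\rho_i.$$

Since $\tau(t_J)<W$, the set $I$ is nonempty and $s\ge1$. List $I$ by decreasing radius, and call its layers odd or even according to their place in the list.

*The even layers cover the scales from $t_0$ to $t_J$.* For $j<J$, the layers with $t_j\le\rho_i<t_J$ form an initial segment of the list. Their weight is

$$\tau(t_j)-\tau(t_J)\ge G\gamma\,t_j^{-\alpha}.$$

Each even layer weighs at least as much as the odd layer before it, and a final unmatched odd layer weighs at most $t_j^{-\alpha}$. So the even layers of this segment have weight at least

$$\tfrac12(G\gamma-1)t_j^{-\alpha}=(A'+1)t_j^{-\alpha}/\gamma.$$

For $j=J-1,\dots,0$ in turn, choose a set $I_j$ of unused even layers, with radii at least $t_j$ and total weight between $A't_j^{-\alpha}$ and $(A'+1)t_j^{-\alpha}$. This is possible because the weight already used is at most

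$$(A'+1)\sum_{l>j}t_l^{-\alpha}\le(A'+1)t_j^{-\alpha}(1/\gamma-1).$$

Applying Lemma 4 successively to $I_0,\dots,I_{J-1}$ shows that $B_{2dt_0}+\sum_{j<J}X_{I_j}$ contains a ball of radius $2dt_J$. This also holds when $J=0$.

*The odd layers cover the larger scales.* Their radii sum to at least $s/2$. By Lemma 2(iii), the convex hull of their sum contains $B_{c_0s/2}$. Each has diameter at most $2t_J$. Combining (3) with the previous paragraph, we find that $X_I+B_{2dt_0}$ contains a ball of radius $c_0s/2$.

*Comparison of volumes.* Let $Z$ be the sum of the layers outside $I$. Then $X+B_1\subseteq Z+B_{2s}$. By (4),

$$\operatorname{vol}(X+B_1)\le C\operatorname{vol}(Z+B_{c_0s/2})\le C\operatorname{vol}(X+B_{2dt_0})\le C|X|t_0^d.$$

Since $t_0^d=(G/W)^q$, the bound follows. ∎

**Proof of Theorem 2(a).** Take $t=1/2$ in Proposition 2. Since $X$ is 1-separated, the layers satisfying the defect bound of that proposition have total weight less than $2^\alpha A$. Every other layer has $\varepsilon(H_i)>c_22^{-1-\alpha}\rho_i^{-\alpha}$. Sum over these other layers. ∎

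### A.4 The Constructions

Suppose $R$ is defined over $F$, and use coordinates in a basis that witnesses this. Let $\mathcal{O}$ be the ring of integers of $F$, and put $M=\sum_{r\in R}r\mathcal{O}^d$. This additive group is $R$-invariant, and $\mathcal{O}^d\subseteq M\subseteq\ell^{-1}\mathcal{O}^d$ for some integer $\ell\ge1$. Rescale the basis so that the lattice $\ell^{-1}\mathbb{Z}^d$ is 1-separated. For $x\in M$ define

$$\|x\|_*=\max_{r,\,j,\,\sigma}\big|\sigma\big((rx)_j\big)\big|,$$

where $r\in R$, $1\le j\le d$, and $\sigma$ runs over the $k-1$ non-identity real embeddings of $F$. This is an $R$-invariant norm on $M$, and it is at most $C\max_{j,\sigma}|\sigma(x_j)|$. The following estimates are standard for cut-and-project sets.

**Lemma 5.**

*(i) Every nonzero $x\in M$ satisfies $|x|\ge c\|x\|_*^{-1/\alpha}$.*

*(ii) There is $C_3$ such that, for all $y\in\mathbb{R}^d$ and $t>0$, some $x\in M$ satisfies $|x-y|\le t$ and $\|x\|_*\le C_3t^{-\alpha}$.*

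*Proof.* (i) Some $\ell x_j$ is a nonzero algebraic integer, and its norm has absolute value at least $1$.

(ii) It suffices to treat one coordinate $y\in\mathbb{R}$. The $k$ embeddings realize $\mathcal{O}$ as a lattice in $\mathbb{R}^k$. Let $\kappa$ be its covering radius in the maximum norm. By Minkowski's convex body theorem there is a nonzero $a\in\mathcal{O}$ with $|a|\le t/\kappa$ and $|\sigma(a)|\le Ct^{-\alpha}$ for all non-identity $\sigma$. Choose $b\in\mathcal{O}$ whose image lies within $\kappa$ of $(y/a,0,\dots,0)$. Then $|ab-y|\le t$ and $|\sigma(ab)|\le C\kappa t^{-\alpha}$. ∎

**Proof of Theorem 1(b).** Put

$$H(\rho)=\{x\in M:\ |x|\le\rho,\ \|x\|_*\le C_3(\rho/4)^{-\alpha}\}.$$

This set is $R$-invariant. By Lemma 5(i) it is $c\rho$-separated, so it has at most $C$ points. For $y\in B_\rho$, apply Lemma 5(ii) to $3y/4$ with $t=\rho/4$. This shows that

$$B_\rho\subseteq H(\rho)+B_{\rho/2}.\tag{6}$$

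In particular, the radius of $H(\rho)$ is at least $\rho/2$.

Every $x\in X$ has $\|x\|_*\le CW$, so Lemma 5(i) gives the stated separation. Placing disjoint balls of radius $c\min\{1,W^{-1/\alpha}\}$ about the points of $X$ gives the density bound.

Finally, let $s_i=1+\frac12\sum_{j<i}\rho_j$. The additional hypothesis says that $s_i\ge\rho_i/2$. By (6), $B_{s_i}+H(\rho_i)\supseteq B_{s_{i+1}}$. The covering assertion follows by induction. ∎

**Proof of Theorem 2(b).** Applying the field trace to each coordinate defines a map $\operatorname{Tr}:M\to\ell^{-1}\mathbb{Z}^d$ with $|\operatorname{Tr}x-x|\le C\|x\|_*$. Take $H_i=\operatorname{Tr}H(\rho_i)$. Each point moves by at most $C\rho_i^{-\alpha}$, so the radius lies in $[\rho_i/4,2\rho_i]$ once $\rho_i\ge C$. For $h\in H(\rho_i)$ and $r\in R$,

$$|r\operatorname{Tr}h-\operatorname{Tr}(rh)|\le C\rho_i^{-\alpha}.$$

Hence $\varepsilon(H_i)\le C\rho_i^{-\alpha}$. The assertion for small $W$ follows from the separation in Theorem 1(b). ∎

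### A.5 The Remaining Propositions

**Proof of Proposition 1.** Finitely many distinct translates of $z$ are linearly independent, as one sees from their Fourier transforms. So the values of $N_1$ on the finite set $RX$ can be prescribed arbitrarily. Since $z$ is radial, replacing $f$ by $f\circ r$ replaces $N_1$ by $N_1\circ r$.

Let the variables $U_i,U_i'$ be independent, with $U_i$ and $U_i'$ uniform on $H_i$. If $s_j$ is the square and the other $s_i$ are the identity, the output is $\mathbb{E}[N_1(V)N_1(V')]$, where

$$V=\sum_iU_i,\qquad V'=\sum_{i\le j}U_i'+\sum_{i>j}U_i.$$

The law of $(V,V')$ is symmetric, so it is determined by this quadratic form in $N_1$. It is therefore invariant under the diagonal action of $R$.

By independence, the joint cumulants involving both $V$ and $V'$ are the cumulants of $\sum_{i>j}U_i$. Hence the cumulant tensors of $\sum_{i>j}U_i$ of order at least two are $R$-invariant. This also holds for $j=0$, since the law of $V$ is invariant. By subtraction it holds for each $U_j$. A finitely supported law is determined by its cumulants, so $U_j-\mathbb{E}U_j$ has an invariant law. Its support is a compatible translate of $H_j$. ∎

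**Proof of Proposition 3.** Let $\Gamma$ be a lattice, and let $V$ be the rational span of $R\Gamma$, which has finite dimension. Let $x$ be uniform on $S$. For a $\mathbb{Q}$-subspace $U\subseteq V$ put

$$g(U)=\log|S|-\operatorname{Ent}(x\bmod U),$$

where $\operatorname{Ent}$ is Shannon entropy. Then $g(0)=0$ and $g(rU)=g(U)$. Submodularity of entropy gives

$$g(U)+g(U')\le g(U\cap U')+g(U+U').$$

Let $t$ be the maximum of $g(U)/\dim U$ over $U\ne0$. It is attained because $g$ takes finitely many values. The displayed inequality shows that a sum of maximizers is a maximizer, so some maximizer is $R$-invariant. Lemma 2(ii) then gives $t\le(\log|S|)/D$. Since $\mathbb{Q}\Gamma$ has dimension $d$,

$$\operatorname{Ent}(x\bmod\mathbb{Q}\Gamma)\ge(1-1/k)\log|S|.$$

This proves the lower bound on the number of cosets.

For sharpness, take $S=\{x\in M:|x|\le m,\ \|x\|_*\le m\}$ with $m$ large, and take $\Gamma=\mathbb{Z}^d$ in the coordinates of Section A.4. The set $S$ is a norm ball in a lattice of rank $D$, so $|S|$ has order $m^D$. Its image in $M/\Gamma$, a finitely generated group of rank $D-d$, has at most $Cm^{D-d}$ elements. For the last assertion, apply Lemma 5 to $Z=\{x\in M:\|x\|_*\le1\}$. ∎

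**Proof of Proposition 4.** Put $s=\lceil2\lambda^d\rceil$, so that $js\le D$. By Lemma 2(ii), each $H_i-H_i$ spans a rational space of dimension at least $D$. For $i\le j$ we can therefore choose $h_{i0},\dots,h_{is}\in H_i$ successively so that all $js$ differences $h_{il}-h_{i0}$, $l\ge1$, are rationally independent. Hence $Y=H_1+\cdots+H_j$ has at least $(s+1)^j\ge(2\lambda^d)^j$ points.

Let $t=\lambda^j$, so that $Y+B_1\subseteq B_t$. Take a maximal subset $Z$ of $H_{j+1}+\cdots+H_L$ whose points are more than $2t$ apart. The translates $z+Y$, $z\in Z$, are disjoint subsets of $X$, and $X+B_1\subseteq Z+B_{3t}$. Therefore

$$\operatorname{dens}(X)\ge\frac{|Y|}{\operatorname{vol}(B_{3t})}\ge\frac{2^j}{\operatorname{vol}(B_3)}.\qquad∎$$
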